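\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\al}{\mathfrak{a}_l}
\newcommand{\au}{\mathfrak{a}_u}
\newcommand{\eps}{\varepsilon}
\newcommand{\vr}{\varrho}
\newcommand{\bvr}{\bar\varrho}
\newcommand{\vri}{\varrho^\infty}

\title[Two-state ergodic games without monotonicity]{Limits of Symmetric Markovian Equilibria in Two-State Ergodic Games without Monotonicity}
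\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the exact symmetric stationary Markovian Nash equilibria of $n$-player games with two states and ergodic cost. The rates are bounded and bounded away from zero, the Hamiltonians are smooth and strictly concave, and no monotonicity is assumed. The stationary mean field equilibria are the critical points of a potential, and we assume that they are non-degenerate, with no ties between local minimizers. The ergodic master equation then has a classical solution, unique up to a constant, which singles out the global minimizer. Call a local minimizer \emph{sustainable} if it is cheaper than every local minimizer that sets a new record low of the potential as one moves away from it. We prove that every sustainable minimizer is a limit of $n$-player equilibria. If the largest admissible rate is at most five times the smallest, the value of the master equation is the limiting cost of the \emph{worst} equilibrium. If, in addition, every local maximizer is more expensive than one of the two adjacent minimizers, as it is for affine couplings, then the sustainable minimizers are the only limits. Under these assumptions, all equilibria converge to the one given by the master equation if and only if the minimizer of the potential is also the cheapest stationary equilibrium.
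\end{abstract}

\maketitle

\noindent{\bf Keywords:} Mean field games, ergodic cost, master equation, convergence problem, equilibrium selection.

\noindent{\bf AMS Classification:} 91A16, 49N80, 91A15, 60J27.

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This paper concerns the large-population limit of Nash equilibria for an ergodic cost that need not be monotone. Each of $n$ players moves between the states $0$ and $1$, observes the others, and controls her own jump rate. The associated mean field game (MFG) has the \emph{ergodic master equation}
\begin{equation}\tag{ME}\label{ME}
\vr=H_x\big(U_{1-x}(m)-U_x(m)\big)+b\big(m,U_1(m)-U_0(m)\big)\,U_x'(m)+F_x(m),
\end{equation}
where $x\in\{0,1\}$ and $m\in[0,1]$ is the fraction of the population in state $1$. Here $H_x$ is the Hamiltonian, $F_x$ is the mean field cost, and $b$ is the drift of $m$ under the optimal rates. The unknowns are the value $\vr\in\R$ and the functions $U_0,U_1$.

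Cohen and Zell \cite{CZ1} proved that the ergodic master equation is classically well posed, for any finite number of states, under Lasry--Lions monotonicity. Their motivation was the convergence of Markovian Nash equilibria. With two states, a non-degeneracy condition is enough for well-posedness, so one may expect \eqref{ME} to describe the limit of the $n$-player equilibria even without monotonicity. We show that it need not. Under two further assumptions, described in Section \ref{sec:outline}, we identify all limits of symmetric stationary Markovian equilibria. The master equation describes the most expensive of them.

\subsection{Background}
The theory of MFGs originates in \cite{HMC,LL}, and the continuous-time finite-state model in \cite{GMS}. On a finite horizon, a sufficiently smooth solution of the master equation forces the closed-loop equilibria to converge \cite{CDLL,BC,CP}. Without such a solution, their limits are still mean field equilibria in a weak sense \cite{Lacker}, and one asks which equilibria are selected. For two states and a finite horizon this question is studied in \cite{CDFP,BZ,HL}. For potential games, Cecchin and Delarue \cite{CD} showed that a suitable vanishing common noise selects the minimizers of the potential. Our description of the two-state MFG as a planar Hamiltonian system is standard; see \cite{GMS,HL}.

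Less is known for the ergodic cost. Convergence has been proved when each player observes only her own state \cite{LL,Feleqi,ABC}, and for open-loop equilibria under displacement monotonicity \cite{TZ}. Uniform-in-time convergence is known for displacement monotone linear-quadratic Nash systems \cite{Red}. With path-dependent strategies, Cardaliaguet and Rainer \cite{CR} constructed many limits that are not mean field equilibria. In the finite-state Markovian setting, Cohen and Zell \cite{CZ2} showed that every solution of the MFG system gives \emph{approximate} equilibria, and they list the convergence of \emph{exact} equilibria as an open question.

Both quantities in our selection rule, the potential and the cost, have a history in game theory. A continuum of patient players selects the minimizer of the potential \cite{MM,HS}, while finitely many patient players who move asynchronously in a pure coordination game select the efficient outcome \cite{LM}. The closest result we know is due to Ambrus and Ishii \cite{AI}. They consider symmetric asynchronous coordination games with a fixed number of patient players. They show that the Pareto dominant outcome is the only long-run outcome of symmetric Markov perfect equilibria exactly when it satisfies a generalized risk dominance condition. When the potential has two local minimizers, our theorem is a counterpart of theirs for $n\to\infty$, with persistent individual noise and costly control.

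\subsection{Outline of the Paper and the Main Results}\label{sec:outline}
Throughout, the rates lie in an interval $[\al,\au]\subset(0,\infty)$, the Hamiltonians are $C^2$ with negative second derivative, and the mean field costs are $C^1$. ``Equilibrium'' of the $n$-player game means exact, symmetric, stationary Markovian Nash equilibrium.

The stationary solutions of the MFG are the critical points of a potential $\Psi$, and each has a cost $\bvr$. We call the local minimizers \emph{wells} and the local maximizers \emph{peaks}. We assume that they are non-degenerate and that no two wells tie in $\Psi$ or in $\bvr$. Proposition \ref{prop:ME} states that \eqref{ME} is then well posed and that its value is the cost of the deepest well.

Starting from a well $e$, walk to the left or to the right, and call a well a \emph{rival} of $e$ if it is deeper than everything seen so far. We say that $e$ is \emph{sustainable} if it is cheaper than all its rivals. Theorem \ref{thm:main} and Corollary \ref{cor:main} establish the following.
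\begin{itemize}
\item Every sustainable well is a limit of $n$-player equilibria.
\item If $\au\le5\al$, the cost of the worst equilibrium converges to the value of \eqref{ME}.
\item If moreover each peak is more expensive than one of its two adjacent wells, there are no limits other than the sustainable wells.
\end{itemize}
Under the assumptions of the last item, a well with a cheaper rival is therefore never a limit of exact equilibria, although it is locally saddle-path stable and generates approximate equilibria. There is no restriction on the size of the coupling or on the number of wells.

The mechanism is as follows. A player's incentive to jump has two parts. One is the private difference between the values of the two states, which the MFG retains. The other is the effect of her jump on the average value of all players, which the MFG discards. Where the population moves at positive speed, the second part is $O(1/n)$, and the population follows an orbit of the MFG. Conservation of energy prevents an orbit that starts at a rival of $e$ from reaching $e$. If $e$ is the limit, the population must therefore cross an interval next to each rival with no macroscopic drift. On that interval the discarded part of the incentive has to offset the private part, and it has the right sign to do so only if the rival is more expensive than $e$.

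\subsection{Organization of the Paper}
Section \ref{sec:model} contains the model and the results. Section \ref{sec:prelim} rewrites the Nash system as two recursions and gives a priori bounds. Section \ref{sec:ME} proves Proposition \ref{prop:ME}. Section \ref{sec:local} describes the local behavior of the recursions as $n\to\infty$, and Section \ref{sec:proof} uses this description to prove Theorem \ref{thm:main}.

\subsection{Notation and Basic Definitions}
We write $\delta_m$ for the Dirac mass at $m$, and probability measures on $[0,1]$ carry the weak topology. The letters $C$ and $\kappa$ denote large and small positive constants that do not depend on $n$ and may change from line to line. The phrase ``just right of $m$'' means on $(m,m+\eta)$ for some $\eta>0$, and similarly for ``just left''.

\section{The model and the main results}\label{sec:model}

\subsection{Description of the $n$-Player Game}
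Player $i$ has a state $X^i_t\in\{0,1\}$, which jumps at a rate $\alpha^i_t\in\A$ of her choice. A strategy is an $\A$-valued process that is predictable with respect to the history of all the states. Let $m^i_t$ be the fraction of the other $n-1$ players who are in state $1$. Player $i$ minimizes
\[
\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big\{f_{X^i_t}(\alpha^i_t)+F_{X^i_t}(m^i_t)\big\}\,dt .
\]

\begin{definition}
A \emph{profile} is a vector $(\beta_k,\gamma_k)_{k=0}^{n-1}\in\A^{2n}$. Under it, a player who sees $k$ other players in state $1$ jumps at rate $\beta_k$ from state $0$ and at rate $\gamma_k$ from state $1$. A profile is an \emph{equilibrium} if no player can lower her cost by switching to any other strategy. The \emph{outcome} of a profile is the pair $(\vr^n,\pi^n)$, where $\vr^n$ is the cost of each player and $\pi^n$ is the stationary law of the fraction of players in state $1$.
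\end{definition}

\subsection{Assumptions}
For $x\in\{0,1\}$, let $H_x(p):=\min_{a\in\A}\{f_x(a)+ap\}$.
\begin{itemize}
\item[($A_1$)] $\A=[\al,\au]$ with $0<\al<\au<\infty$, and $f_0,f_1$ are continuous on $\A$.
\item[($A_2$)] $H_0,H_1\in C^2(\R)$, with $H_0''<0$ and $H_1''<0$.
\item[($A_3$)] $F_0,F_1\in C^1([0,1])$.
\end{itemize}
These are two-state versions of the assumptions in \cite{CZ1}, with monotonicity removed. The minimum defining $H_x(p)$ is attained only at $H_x'(p)$. So, if the value of state $1$ exceeds that of state $0$ by $z$, the optimal rates are
\[
\beta(z):=H_0'(z),\qquad \gamma(z):=H_1'(-z).
\]
The function $\beta$ decreases strictly from $\au$ to $\al$, and $\gamma$ increases strictly from $\al$ to $\au$. One more standing assumption, ($A_4$), is stated in the next subsection.

\subsection{The MFG System}
Define the \emph{energy} and its partial derivatives by
\begin{align*}
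E(m,z)&:=(1-m)H_0(z)+mH_1(-z)+\int_0^m(F_1-F_0)(t)\,dt,\\
b(m,z)&:=\partial_zE=(1-m)\beta(z)-m\gamma(z),\\
g(m,z)&:=\partial_mE=H_1(-z)-H_0(z)+F_1(m)-F_0(m).
\end{align*}
Both $b$ and $g$ are strictly decreasing in $z$. The stationary MFG system is
\begin{equation}\tag{MFG$_0$}\label{MFG}
\bvr=H_0(z)+F_0(m)=H_1(-z)+F_1(m),\qquad b(m,z)=0 .
\end{equation}
Let $J:=\big(\al/(\al+\au),\,\au/(\al+\au)\big)$. For every $z$, we have $b>0$ to the left of $J$ and $b<0$ to the right of $J$. For $m\in J$, the equation $b(m,z)=0$ has a unique root $\zeta(m)$, and $\zeta$ is a decreasing $C^1$ bijection from $J$ onto $\R$. The \emph{potential} is the $C^2$ function
\[
\Psi(m):=\max_zE(m,z)=E(m,\zeta(m)),\qquad \Psi'(m)=g(m,\zeta(m)),\qquad m\in J.
\]
Its derivative tends to $-\infty$ at the left end of $J$ and to $+\infty$ at the right end. Set also
\[
c(m,z):=(1-m)\big[f_0(\beta(z))+F_0(m)\big]+m\big[f_1(\gamma(z))+F_1(m)\big],\qquad \bvr(m):=c(m,\zeta(m)).
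\]
The solutions of \eqref{MFG} are the triples $(\bvr(m),\zeta(m),m)$ with $\Psi'(m)=0$. We call the local minimizers of $\Psi$ \emph{wells} and its local maximizers \emph{peaks}.
\begin{itemize}
\item[($A_4$)] $\Psi''\neq0$ at every critical point. Distinct wells have distinct values of $\Psi$ and distinct values of $\bvr$.
\end{itemize}
There are then finitely many wells, separated by peaks. We denote the global minimizer of $\Psi$ by $e_*$. \emph{Assumptions ($A_1$)--($A_4$) are in force in the rest of the paper.}

\subsection{The Master Equation and the Limits of Equilibria}

\begin{proposition}[Ergodic Master Equation]\label{prop:ME}
Assume ($A_1$)--($A_4$). Then \eqref{ME} has a solution with $U_0,U_1\in C^1([0,1])$, which is unique up to adding the same constant to $U_0$ and $U_1$. Its value is $\vr=\bvr(e_*)$, and its drift $b(m,U_1(m)-U_0(m))$ has the sign of $e_*-m$.
\end{proposition}

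\begin{definition}
A well $w\ne e$ is a \emph{rival} of the well $e$ if $w$ is the unique minimizer of $\Psi$ on the closed segment between $e$ and $w$. The well $e$ is \emph{sustainable} if $\bvr(e)<\bvr(w)$ for every rival $w$ of $e$.
\end{definition}

The well $e_*$ has no rivals, so it is sustainable. The cheapest well is also sustainable. The following two assumptions are used only where they are named.
\begin{itemize}
\item[($B_1$)] $\au\le5\al$.
\item[($B_2$)] If $v$ is a peak with adjacent wells $w,w'$, then $\bvr(v)>\min\{\bvr(w),\bvr(w')\}$.
\end{itemize}
A \emph{limit outcome} is a limit of equilibrium outcomes $(\vr^n,\pi^n)$ along a subsequence of $n\to\infty$.

\begin{theorem}[Limits of Equilibria]\label{thm:main}
Assume ($A_1$)--($A_4$).
\begin{enumerate}[(i)]
\item Let $e$ be a sustainable well. For all large $n$ one can choose an equilibrium so that $(\vr^n,\pi^n)\to(\bvr(e),\delta_e)$.
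\item Assume also ($B_1$). Every limit outcome $(\vri,\pi^\infty)$ satisfies
\[
\min\{\bvr(m):\Psi'(m)=0\}\le\vri\le\bvr(e_*).
\]
Moreover, either it equals $(\bvr(e),\delta_e)$ for a sustainable well $e$, or there is a peak $v$, with adjacent wells $w,w'$, such that $\bvr(v)\le\vri\le\min\{\bvr(w),\bvr(w')\}$.
\item Assume also ($B_1$) and ($B_2$). The set of limit outcomes is exactly
\[
\big\{(\bvr(e),\delta_e):\ e\text{ is a sustainable well}\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Assume ($A_1$)--($A_4$) and ($B_1$). The supremum of $\vr^n$ over all equilibria converges to the value of \eqref{ME}. If ($B_2$) holds as well, the infimum converges to the smallest cost of a solution of \eqref{MFG}. In that case, every sequence of equilibrium outcomes converges to $(\bvr(e_*),\delta_{e_*})$ if and only if $e_*$ is the cheapest well.
\end{corollary}

\begin{remark}\label{rem:affine}
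Lasry--Lions monotonicity means that $D:=F_1-F_0$ is nondecreasing. Then $\Psi'$ is strictly increasing and there is no peak. If $F_0$ and $F_1$ are affine and $D$ is decreasing, then $\bvr(m)-\Psi(m)=F_0(m)+mD(m)-\int_0^mD$ is concave. Its value at a peak is thus at least its value at one of the adjacent wells, while $\Psi$ is strictly larger at the peak. Hence ($B_2$) holds for all affine mean field costs.
\end{remark}

\begin{example}
Let $\A=[1,3]$ and $f_0(a)=f_1(a)=\tau[(a-1)\log(a-1)+(3-a)\log(3-a)]$, with $\tau>0$. Let $F_0(m)=m-\frac13-\nu m$ and $F_1(m)=-\nu m$. Then $\beta(z)=1+2/(1+e^{z/\tau})=4-\gamma(z)$, and on $J=(\frac14,\frac34)$,
\[
\Psi(m)=f_0(4m)-\tfrac{m^2}2+\tfrac m3,\qquad \bvr(m)=f_0(4m)+(1-m)(m-\tfrac13)-\nu m .
\]
For small $\tau$ there are three critical points, and they are non-degenerate because $\Psi''$ has at most two zeros. As $\tau\to0$ the wells tend to $\frac14$ and $\frac34$, and the second one is $e_*$. Their costs tend to $-\frac1{16}-\frac\nu4$ and $\frac5{48}-\frac{3\nu}4$. So for small $\tau$, both wells are limits when $\nu=0$, and only $e_*$ is a limit when $\nu=1$. The optimal rates given by \eqref{MFG} and \eqref{ME} do not depend on $\nu$.
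\end{example}

\begin{remark}
Assumption ($B_1$) enters only through Lemma \ref{lem:frozen}, where it controls oscillations of the rates between neighboring values of $k$. We do not know whether ($B_1$) or ($B_2$) can be removed. We make no claim about asymmetric equilibria or about more than two states.
\end{remark}

\subsection{Proofs Outline}
We reduce the Nash system to two linear recursions with bounded sources and a common coefficient, which depends on the solution. In the limit, $(0,1)$ splits into finitely many intervals. On each of them the population either follows a level curve of $E$ or has no macroscopic drift. Parts (ii) and (iii) follow from the ways in which these intervals can be joined. For part (i), we constrain the rates so that the population is pushed toward $e$, take a fixed point, and show that no constraint binds.

\section{Preliminary Lemmas}\label{sec:prelim}

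Fix a profile. Let $k$ be the total number of players in state $1$. The running costs in the two states are
\[
\ell_0(k):=f_0(\beta_k)+F_0\big(\tfrac k{n-1}\big)\quad(k\le n-1),\qquad
\ell_1(k):=f_1(\gamma_{k-1})+F_1\big(\tfrac{k-1}{n-1}\big)\quad(k\ge1).
\]
The state of a tagged player and the count $k$ form an irreducible Markov chain. Its Poisson equation has a solution $V$, unique up to a constant:
\begin{equation}\label{Poisson}
\begin{aligned}
\vr^n={}&\ell_0(k)+\beta_k[V_1(k+1)-V_0(k)]+(n-k-1)\beta_k[V_0(k+1)-V_0(k)]\\
&+k\gamma_{k-1}[V_0(k-1)-V_0(k)],\\
\vr^n={}&\ell_1(k)+\gamma_{k-1}[V_0(k-1)-V_1(k)]+(n-k)\beta_k[V_1(k+1)-V_1(k)]\\
&+(k-1)\gamma_{k-1}[V_1(k-1)-V_1(k)].
\end{aligned}
\end{equation}
Here and below, terms with a zero coefficient are omitted. Set $Z_k:=V_1(k+1)-V_0(k)$ for $0\le k\le n-1$. The vector $Z$ is a continuous function of the profile.

\begin{lemma}\label{lem:Nash}
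A profile is an equilibrium if and only if $\beta_k=\beta(Z_k)$ and $\gamma_k=\gamma(Z_k)$ for all $k$.
\end{lemma}

\begin{proof}
If the identities hold, \eqref{Poisson} is the Bellman equation of the tagged player, and Dynkin's formula shows that every strategy costs at least $\vr^n$. If they fail, let the tagged player switch to the rates $\beta(Z_k),\gamma(Z_k)$. With her new rates, the right-hand sides of \eqref{Poisson} are at most $\vr^n$, and one of them is strictly smaller. Averaging against the new stationary law, which has full support, shows that her cost is less than $\vr^n$.
\end{proof}

By Brouwer's theorem, equilibria exist for every $n$. We now separate the average value from the difference between two players in the same population. Define
\begin{gather*}
W_k:=\tfrac{n-k}nV_0(k)+\tfrac knV_1(k),\qquad p_k:=W_{k+1}-W_k,\qquad c_k:=\tfrac{n-k}n\ell_0(k)+\tfrac kn\ell_1(k),\\
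z_k:=V_1(k)-V_0(k),\qquad q_k:=z_{k+1}-z_k,\qquad s_k:=\ell_1(k)-\ell_0(k)-(\beta_k+\gamma_{k-1})z_k,
\end{gather*}
where $z_k$ and $s_k$ are defined for $1\le k\le n-1$. With $\omega_k:=k(n-k)/n^2$, put
\[
\theta_k:=\frac{(n-k)\beta_k}{(k+1)\gamma_k},\qquad P_k:=(k+1)\gamma_kp_k,\qquad Q_k:=\omega_{k+1}k\gamma_kq_k,
\]
so that $Q_0=Q_{n-1}=0$. The count is a birth--death chain, and so $\pi_k:=\pi^n(\{k/n\})$ satisfies $\pi_{k+1}=\theta_k\pi_k$.

\begin{lemma}\label{lem:rec}
For every profile, $P_{n-1}=c_n-\vr^n$ and
\begin{gather}
Z_k=p_k+\tfrac knz_k+\tfrac{n-1-k}nz_{k+1},\label{Z}\\
s_k=(k-1)\gamma_{k-1}q_{k-1}-(n-k-1)\beta_kq_k,\label{s}\\
P_{k-1}=\theta_kP_k+c_k-\vr^n,\qquad Q_{k-1}=\theta_kQ_k+\omega_ks_k,\label{rec}
\end{gather}
the last two lines for $1\le k\le n-1$. Moreover, $|z_k|\le C_0$, where $C_0$ depends only on the data. In particular, the sources in \eqref{rec} are bounded.
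\end{lemma}

\begin{proof}
Identity \eqref{Z} follows from $V_0(k)=W_k-\frac knz_k$ and $V_1(k)=W_k+\frac{n-k}nz_k$. Averaging the equations in \eqref{Poisson} with weights $\frac{n-k}n$ and $\frac kn$ gives
\[
\vr^n=c_k+(n-k)\beta_kp_k-k\gamma_{k-1}p_{k-1},
\]
which yields the statements about $P$. Subtracting them gives \eqref{s}, and multiplying \eqref{s} by $\omega_k$ gives the recursion for $Q$. At a maximum of $z$, \eqref{s} gives $s_k\ge0$, so $z_k\le\max|\ell_1-\ell_0|/(2\al)$. The lower bound is analogous.
\end{proof}

\noindent{\bf Reflection.} Exchanging the names of the two states preserves the assumptions. It replaces the index $k$ of $P,Q,\theta,Z$ by $n-1-k$, and it acts by
\begin{equation}\label{reflect}
(m,\,z,\,b,\,\Psi',\,\theta,\,P,\,Q)\longmapsto(1-m,\,-z,\,-b,\,-\Psi',\,1/\theta,\,-\theta P,\,\theta Q).
\end{equation}
Every statement below thus has a reflected version, with left and right exchanged.

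From now on, all profiles have the form $\beta_k=\beta(Y_k)$, $\gamma_k=\gamma(Y_k)$ for some $Y\in\R^n$. We call the index $k$ \emph{free} if $Y_k=Z_k$. By Lemma \ref{lem:Nash}, equilibria are the profiles for which all indices are free.

\begin{lemma}\label{lem:apriori}
Fix $m\in J$. There is $C$ such that the following holds for large $n$. If $k_0\ge mn$ and $Y_k\ge Z_k$ for all $k\ge k_0$, then $P_k\le Cn$ for all $k\ge k_0$. In particular, equilibria satisfy $|P_k|\le Cn$ for $k/n$ in any fixed compact subset of $J$.
\end{lemma}

\begin{proof}
For $k\ge k_0$ we have $\theta_k\le C$. By \eqref{Z}, there is $K$ such that $P_k\ge Kn$ implies $Y_k\ge\zeta(m)+1$, and hence $\theta_k\le1-\kappa$. In that case $P_{k-1}\le P_k$ for large $n$. Otherwise $P_{k-1}\le CKn+C$. The first claim follows by downward induction from $k=n-1$. The second follows from the first and its reflection.
\end{proof}

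\section{Proof of Proposition \ref{prop:ME}}\label{sec:ME}

{\bf Uniqueness:} Let $z:=U_1-U_0$. Subtracting the two equations in \eqref{ME} gives $g+bz'=0$, so $E(m,z(m))$ is a constant $h$. Evaluating at $e_*$ gives $h\le\Psi(e_*)$. The function $b(m,z(m))$ is positive at $0$ and negative at $1$, and $\Psi(m)=h$ at each of its zeros. Hence $h=\Psi(e_*)$, and the only zero is $e_*$. Since $E(m,\cdot)$ is strictly concave, $z(m)$ is determined by the conditions that $E=h$ and that $b$ has the sign of $e_*-m$. Evaluating \eqref{ME} at $e_*$ gives $\vr=\bvr(e_*)$. Finally,
\begin{equation}\label{U0}
U_0'(m)=\frac{\vr-H_0(z(m))-F_0(m)}{b(m,z(m))},\qquad m\ne e_* .
\end{equation}

{\bf Existence:} Let $h=\Psi(e_*)$ and $m>e_*$. Then $E(m,z)\to-\infty$ as $z\to+\infty$. We also have $\sup_zE(m,z)>h$. This is clear for $m\in J$. For $m$ to the right of $J$, take $m'\in J$ so close to the right end that $g(\cdot,\zeta(m'))>0$ on $[0,1]$; then $E(m,\zeta(m'))\ge\Psi(m')>h$. So there is a unique $z(m)$ with $E=h$ and $b<0$, and it is $C^1$ in $m$. The case $m<e_*$ is its reflection.

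Near $e_*$, Taylor's formula gives $z(m)-\zeta(m)=(\lambda+o(1))(m-e_*)$, where $\lambda>0$ and $\lambda^2=\Psi''(e_*)/|\partial_zb(e_*,\zeta(e_*))|$. Thus $z$ is differentiable at $e_*$, and $b(m,z(m))$ has a simple zero there. Take $\vr=\bvr(e_*)$. The numerators in $z'=-g/b$ and in \eqref{U0} vanish at $e_*$ and are differentiable there, so both quotients extend continuously. Defining $U_0$ by \eqref{U0} and $U_1:=U_0+z$ gives a $C^1$ solution. \qed

\section{Preliminary Results: The Local Behavior of the Recursions}\label{sec:local}

Consider one profile for each $n$, given by a vector $Y$. To avoid repeated extraction of subsequences, we fix a non-principal ultrafilter on $\N$. Limits and the symbols $o(\cdot)$, $O(\cdot)$ are taken along it, and a relation between sequences is required to hold on a set of $n$ in the ultrafilter. Every real sequence then has a limit in $[-\infty,\infty]$. We write $\vri:=\lim\vr^n$ and $N_k:=|P_k|+|Q_k|$.

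A \emph{point} is a sequence of indices $k=k(n)$ whose \emph{location} $m:=\lim k/n$ lies in $(0,1)$. Its \emph{height} is $z:=\lim z_k$, and its \emph{energy} is $E(m,z)$. A point is
\begin{itemize}
\item \emph{calm} if $N_k=o(n)$;
\item \emph{regular} if $|P_k|=O(1+|Q_k|)$, and \emph{slow} otherwise;
\item \emph{descending} if it is calm and $b(m,z)<0$, and \emph{ascending} if it is calm and $b(m,z)>0$.
\end{itemize}
An estimate that holds at all points located in a compact set holds uniformly on that set. An interval is \emph{free} if every $k$ with $k/n$ in the interval is free.

The following facts hold uniformly for $k/n$ in compact subsets of $(0,1)$. The coefficient $\theta_k$ is bounded above and away from zero. The numbers $np_k$ and $nq_k$ equal $P_k$ and $Q_k$ up to positive factors with the same property. Also,
\begin{equation}\label{est1}
Z_k=z_k+p_k+O\big(|q_k|+\tfrac1n\big),\qquad \theta_k-1=\frac{b(k/n,Y_k)}{(k/n)\gamma(Y_k)}+O\big(\tfrac1n\big).
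\end{equation}
If $k-1$ and $k$ are free, then
\begin{equation}\label{est2}
|Y_k-z_k|+|s_k-g(k/n,z_k)|+|c_k-c(k/n,z_k)|\le C(1+N_k)/n .
\end{equation}

\begin{lemma}\label{lem:transport}
Suppose that on an open interval $Y_k=\Pi(k/n,Z_k)$ for a continuous function $\Pi$, and that $\theta_k\le1-\kappa$ and $N_k=O(1)$ locally uniformly. Then $z_k=z(k/n)+o(1)$ locally uniformly, where $z$ solves
\begin{equation}\label{ODE}
z'=-\frac{s}{b(m,Y)},\qquad Y:=\Pi(m,z),\qquad s:=g(m,Y)+\big(\beta(Y)+\gamma(Y)\big)(Y-z).
\end{equation}
With $\theta:=(1-m)\beta(Y)/(m\gamma(Y))$, at every point with location $m$ we have
\begin{equation}\label{PQlim}
P_k\to\frac{c(m,Y)-\vri}{1-\theta},\qquad Q_k\to\frac{m(1-m)s}{1-\theta}.
\end{equation}
If the interval is free, then $z'=-g/b$ and the energy is constant.
\end{lemma}

\begin{proof}
Since $q_k=O(1/n)$, the $z_k$ converge locally uniformly to a Lipschitz function. So $\theta_k$, $c_k$ and $s_k$ converge locally uniformly to the continuous functions $\theta$, $c(m,Y)$ and $s$. Iterating \eqref{rec} $\lfloor\sqrt n\rfloor$ times and summing the geometric series gives \eqref{PQlim}. Hence $nq_k\to s/(m\gamma(Y)(1-\theta))=-s/b(m,Y)$.
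\end{proof}

The next lemma describes the short stretches on which $z$ changes quickly.

\begin{lemma}\label{lem:shock}
Let $k$ be a regular point with $|Q_k|>n^{3/4}$. Let $j<k<l$ be the nearest indices at which $|Q|\le n^{3/4}$. Then $l-j=O(n^{1/4})$. On $[j,l]$ the sign of $Q$ is constant and $P/Q$ varies by $o(1)$, so $j$ and $l$ are calm regular points. If $j+1$ is free, then $b\le0$ at the location and height of $j$. If $l-1$ is free, then $b\ge0$ at the location and height of $l$.
\end{lemma}

\begin{proof}
While $|Q|>n^{3/4}$, \eqref{rec} shows that consecutive values of $Q$ are comparable and have the same sign. So $z$ moves monotonically, by at least $\kappa n^{-1/4}$ per step. Since $z$ is bounded, $l-j=O(n^{1/4})$. For $j<i\le l$,
\[
\frac{P_{i-1}}{Q_{i-1}}-\frac{P_i}{Q_i}=\frac{c_i-\vr^n-\omega_is_iP_i/Q_i}{Q_{i-1}}=O\Big(n^{-3/4}\Big(1+\Big|\frac{P_i}{Q_i}\Big|\Big)\Big),
\]
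so the ratio varies by $O(n^{-1/2})$. Finally, $|Q_j|\le n^{3/4}<|Q_{j+1}|$ gives $\theta_{j+1}\le1+o(1)$. If $j+1$ is free, \eqref{est1} yields $b\le0$. The claim about $l$ is the reflection of this one.
\end{proof}

We now examine calm points that have zero drift but do not solve \eqref{MFG}.

\begin{lemma}\label{lem:turn}
Let $k$ be a calm regular point with location $m\in J$ and height $z$. Consider the condition
\begin{equation}\label{leftfree}
\text{for some $r>0$, all indices in $[k-rn,k]$ are free.}
\end{equation}
\begin{enumerate}[(i)]
\item If $\Psi'(m)>0$, $z\le\zeta(m)$, and \eqref{leftfree} holds, then $Q_k<0$.
\item Suppose that $\Psi'(m)<0$, $z=\zeta(m)$, and $Q_k\le0$. Then every point $i\le k$ with location $m$ such that all indices in $[i,k]$ are free is calm. If \eqref{leftfree} holds, then for every $\eta>0$ there is a descending point located in $[m-\eta,m]$.
\end{enumerate}
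\end{lemma}

\begin{proof}
Let $\sigma$ be the sign of $\Psi'(m)$. In (i) we argue by contradiction, so in both parts $\sigma Q_k\ge0$ and $\sigma g(m,z)>0$. Assume \eqref{leftfree} for now. Define
\[
R_k:=1+|Q_k|,\qquad R_{i-1}:=\theta_iR_i+1\quad(i\le k).
\]
Since $k$ is regular, \eqref{rec} gives $N_i\le CR_i$. By \eqref{est2}, there is $\eps_0>0$ such that $\sigma\omega_is_i\ge\kappa$ whenever $|i/n-m|$, $|z_i-z|$ and $R_i/n$ are all at most $\eps_0$. Call such an index \emph{good}. If $i<k$ and all indices in $(i,k]$ are good, induction in \eqref{rec} gives
\begin{equation}\label{mono}
\sigma Q_i\ge\kappa R_i,\qquad\text{and so}\qquad \kappa R_i/n\le\sigma(z_{i+1}-z_i)\le CR_i/n .
\end{equation}
Let $\eps>0$ be small. The constants below do not depend on $\eps$.

Suppose first that $z=\zeta(m)$. Let $j<k$ be the largest index with $|z_j-z|\ge\eps$ or $k-j\ge\eps^{3/2}n$. By \eqref{mono} and induction, all indices in $(j,k]$ are good, and $\sum_{j<i\le k}R_i\le C\eps n$. For these indices $|\theta_i-1|\le C\eps$, by \eqref{est1} and \eqref{est2}. Summing the recursion for $R$ then gives
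\begin{equation}\label{Rsmall}
R_i\le R_k+C\eps^2n+(k-j)\le C_1\eps^{3/2}n,\qquad j\le i\le k,
\end{equation}
for a constant $C_1\ge1$. Also $R_{i-1}\ge(1-C\eps)R_i+1$, so $R_i\ge\kappa/\eps$ for $j\le i\le k-1/\eps$. If $k-j\ge\eps^{3/2}n$, then $\sum R_i\ge\kappa\eps^{1/2}n$, which is impossible for small $\eps$. Therefore $\eps\le\sigma(z-z_j)\le2\eps$. Since $\zeta$ is locally Lipschitz, for $i\le j$ with $j-i=o(n)$ we obtain
\begin{equation}\label{geom}
\sigma(z_j-z_i)\ge0\ \text{ and }\ R_i\le C_1\eps^{3/2}n\quad\Longrightarrow\quad\sigma(\theta_i-1)\ge\kappa\eps .
\end{equation}
In case (i) with $z<\zeta(m)$, we take $j:=k$, and \eqref{geom} again holds for small $\eps$.

{\bf Proof of (ii):} Here $\sigma=-1$. For any $o(n)$ steps to the left of $j$, induction with \eqref{mono} and \eqref{geom} gives
\[
R_i\le(1-\kappa\eps)^{j-i}R_j+1/(\kappa\eps),\qquad R_i\le C_1\eps^{3/2}n .
\]
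Indeed, by \eqref{mono} the further displacement of $z$ is at most $C\eps^{1/2}$, so these indices remain good. Hence $j-\lfloor\sqrt n\rfloor$ is a descending point, located within $\eps^{3/2}$ of $m$.

The upper bounds on $R_i$ use only the indices between $i$ and $k$. So, even without \eqref{leftfree}, a point $i$ as in the first assertion satisfies $N_i\le C\eps^{3/2}n$ for every small $\eps$. It is therefore calm.

{\bf Proof of (i):} Here $\sigma=1$. To the left of $j$, $R_i$ grows geometrically as long as $R_i<\eps^{3/2}n$. Meanwhile $z_i$ decreases, by at most $C\eps^{1/2}$, so the indices remain good. Within $O(\log n)$ steps we reach a point $i<k$ with $R_i\ge\eps^{3/2}n$ and $Q_i\ge\kappa R_i$. This point is regular, and its height is strictly below the value of $\zeta$ at its location. Lemma \ref{lem:shock} gives a calm point to its left, with the same location, at which $b\le0$. Since $Q>0$ in between, the height of that point is at most the height of $i$. So $b>0$ there, a contradiction.
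\end{proof}

\begin{lemma}[Orbits]\label{lem:orbit}
Let $k$ be a descending point with location $m_0$ and energy $h$. Let $z_h:(m_1,m_0]\to\R$ be the maximal continuation to the left of the branch of $\{E=h,\ b<0\}$ through it.
\begin{enumerate}[(i)]
\item Let $j\le k$ be a point with location $m>m_1$, and let all indices in $[j,k]$ be free. Then $j$ is descending, with height $z_h(m)$. If $m<m_0$, then $N_j=O(1)$.
\item Suppose that all indices in $[(m_1-r)n,k]$ are free, for some $r>0$. Then $m_1$ is a well, $\Psi(m_1)=h$, and $z_h(m_1+)=\zeta(m_1)$. If $\bvr(m_1)\ne\vri$, then $P$ has the sign of $\bvr(m_1)-\vri$ just right of $m_1$.
\end{enumerate}
\end{lemma}

We say that the orbit \emph{ends} at $m_1$. Inside $J$, the branch continues exactly as long as $\Psi>h$. By reflection, an ascending orbit in a free region ends at a well $w$. If $\bvr(w)\ne\vri$, then $P$ has the sign of $\vri-\bvr(w)$ just left of $w$.

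\begin{proof}
(i) We have $b\le-\kappa$ on a thin tube around the graph of $z_h$ over $[m,m_0]$. So there is $\eps>0$ such that $\theta_i\le1-\kappa$ whenever $(i/n,z_i)$ is in the tube and $N_i\le\eps n$. Going left from $k$, until the tube is left, we get $N_i\le C+(1-\kappa)^{k-i}N_k$. Thus $z$ changes by $o(1)$ in the first $\sqrt n$ steps, and afterwards $N_i=O(1)$. By Lemma \ref{lem:transport} the energy stays equal to $h$, so the tube is not left before $j$.

(ii) By (i), $|z_h|\le C_0$. Maximality then forces $m_1\in J$ and $z_h(m_1+)=\zeta(m_1)$, so $\Psi(m_1)=h$. Since $\Psi>h$ just right of $m_1$, we have $\Psi'(m_1)\ge0$.

Suppose that $\Psi'(m_1)>0$. By \eqref{PQlim}, there is a fixed $\kappa$ with $Q>\kappa|P|$ just right of $m_1$. A diagonal argument gives a calm regular point with location $m_1$, height $\zeta(m_1)$, and $Q>0$. This contradicts Lemma \ref{lem:turn}(i). So $m_1$ is a critical point, and it is a well by ($A_4$). The sign of $P$ follows from \eqref{PQlim}.
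\end{proof}

We say that \emph{an orbit leaves $m$} if for every $\eta>0$ there is a descending point located in $[m-\eta,m]$ or an ascending point located in $[m,m+\eta]$. This includes orbits that pass through $m$.

\begin{lemma}\label{lem:sign}
Let $m$ lie in a free open interval, and suppose that no orbit leaves $m$.
\begin{enumerate}[(i)]
\item If a regular point has location $m$, then it is calm, $m$ is a critical point of $\Psi$, and its height is $\zeta(m)$.
\item If $P$ has sign $\tau\in\{-1,1\}$ just left of $m$ and sign $-\tau$ just right of $m$, then $m$ is a critical point and $\tau(\bvr(m)-\vri)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $k$ be the point. If it is not calm, then $|Q_k|\ge\kappa n$. So the points $j$ and $l$ of Lemma \ref{lem:shock} have different heights. Since $b(m,\cdot)$ has at most one zero, $j$ is descending or $l$ is ascending, which is excluded.

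Hence $k$ is calm. It is neither ascending nor descending, so $m\in J$ and its height is $\zeta(m)$. Suppose that $\Psi'(m)<0$. By \eqref{reflect}, the reflection of Lemma \ref{lem:turn}(i) gives $Q_k<0$. Then Lemma \ref{lem:turn}(ii) shows that an orbit leaves $m$. The case $\Psi'(m)>0$ is excluded by reflection.

(ii) There is a point $k$ with location $m$ and $\tau P_k\le0<\tau P_{k-1}$. By \eqref{rec}, $P_k=O(1)$ and $\tau(c_k-\vr^n)>0$. So $k$ is regular, and (i) and \eqref{est2} give $c_k\to\bvr(m)$.
\end{proof}

A free open subinterval of $J$ is \emph{frozen} if it contains no critical point of $\Psi$ and no location of an ascending or descending point. By Lemma \ref{lem:sign}(i), all points located in a frozen interval are slow. A change of sign of $P$ produces a regular point, so $P$ has a constant sign there. The next lemma identifies this sign.

\begin{lemma}\label{lem:frozen}
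Assume ($B_1$), and suppose that the profiles are equilibria. On a frozen interval, $P$ and $\Psi'$ have opposite signs.
\end{lemma}

\begin{proof}
By reflection, it suffices to exclude the case $\Psi'<0$, $P<0$. Set
\[
x_k:=z_k-\zeta(k/n),\qquad u_k:=-p_k>0,\qquad y_k:=-P_k/n=\tfrac{k+1}n\gamma_ku_k .
\]
By Lemma \ref{lem:apriori}, $y_k=O(1)$. Since all points are slow, we have, locally uniformly,
\begin{equation}\label{slow}
\begin{gathered}
Z_k=\zeta(k/n)+x_k-u_k+o(1),\\
y_{k-1}=(\theta_k+o(1))y_k,\qquad |x_{k-1}-x_k|+\tfrac1n=o(y_k).
\end{gathered}
\end{equation}

{\bf Step 1: $y_k\le(k/n)\au x_k+o(1)$.} Suppose that $y_k-(k/n)\au x_k\ge\eta>0$ at some point. Then $u_k\ge x_k+\eta/\au-o(1)$. By \eqref{slow} and \eqref{est1}, $\theta_k\ge1+\kappa$, where $\kappa$ depends on $\eta$. By \eqref{slow} again, $y_{k-1}\ge(1+\kappa/2)y_k$, and the assumed inequality holds at $k-1$ with the same $\eta$. Since $y_k\ge1/n$, iterating contradicts the bound on $y$ after $O(\log n)$ steps.

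{\bf Step 2: $s_k\le\Psi'(k/n)+o(1)$.} Let $k$ be a point with location $m$, and write $\zeta=\zeta(m)$. Let $x:=\lim x_k$, $u:=\lim u_{k-1}$, and $Z:=\lim Z_{k-1}=\zeta+x-u$. By Step 1, $x\ge0$. We have $f_0(\beta_k)+\beta_k\zeta\ge H_0(\zeta)$ and
\[
f_1(\gamma(Z))-\gamma(Z)\zeta=H_1(-\zeta)+I,\qquad I:=\int_Z^\zeta\big(\gamma(t)-\gamma(Z)\big)dt .
\]
The definition of $s_k$ therefore gives
\[
\lim s_k\le\Psi'(m)+I-(\al+\gamma(Z))\,x .
\]
If $Z\ge\zeta$, then $I\le\gamma(Z)(Z-\zeta)\le\gamma(Z)x$, which is enough. If $Z<\zeta$, Step 1 at the point $k-2$ gives
\[
m\au x\ge\lim y_{k-2}=(1-m)\beta(Z)u\ge(1-m)\beta(\zeta)u=m\gamma(\zeta)u .
\]
Consequently, by ($B_1$),
\[
I\le(u-x)(\gamma(\zeta)-\al)\le x\Big(\frac{\au}{\gamma(\zeta)}-1\Big)(\gamma(\zeta)-\al)\le x\big(\sqrt{\au}-\sqrt{\al}\big)^2\le2\al x ,
\]
which is again enough.

{\bf Step 3.} Let $\Lambda_k:=Q_k/P_k$. On a compact subinterval of positive length, $\Lambda_k\to0$ uniformly. On the other hand, \eqref{rec}, Step 2, and $-Cn\le P_{k-1}<0$ give
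\[
\Lambda_{k-1}-\Lambda_k=\frac{\omega_ks_k-\Lambda_k(c_k-\vr^n)}{P_{k-1}}\ge\frac\kappa n .
\]
Summing over the subinterval gives a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Preliminary Results: Arcs and Sinks}
In this subsection the profiles are equilibria. We use neither ($B_1$) nor ($B_2$).

A \emph{descending arc} is a maximal open interval such that all points located in it are descending. By Lemma \ref{lem:orbit}, its left endpoint is a well $w$, and the energy on it equals $\Psi(w)$. In particular,
\begin{equation}\label{arc}
\Psi>\Psi(w)\quad\text{on the part of the arc that lies in $J$.}
\end{equation}
Every descending point is located in a descending arc or at its right endpoint. \emph{Ascending arcs} are defined by reflection. At most two arcs end at each well, so there are finitely many arcs. If an orbit leaves $m$, then a descending arc covers the locations just left of $m$, or an ascending arc covers those just right of $m$.

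For $k/n$ close to $1$ we have $\theta_k\le1/2$, and $N_{n-1}=O(1)$. So $N_k=O(1)$ there, and the rightmost arc is descending and reaches $1$. Likewise, the leftmost arc is ascending and starts at $0$. Apart from finitely many locations, $(0,1)$ is thus a finite union of arcs and frozen intervals.

Suppose that an ascending arc ends at $w$ and that the next arc to its right is descending and ends at $w'\ge w$. We then call $[w,w']$ a \emph{sink}. There is at least one sink, and no orbit leaves any location in a sink.

\begin{lemma}\label{lem:sink}
If a sink consists of a single well $e$, then $\vri=\bvr(e)$. If it is the only sink, then all arcs to its right are descending, all arcs to its left are ascending, and $\pi^n\to\delta_e$.
\end{lemma}

\begin{proof}
Suppose that $\vri\neq\bvr(e)$, and let $\tau$ be the sign of $\vri-\bvr(e)$. By Lemma \ref{lem:orbit}(ii), $P$ has sign $\tau$ just left of $e$ and sign $-\tau$ just right of $e$. This contradicts Lemma \ref{lem:sign}(ii).

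Now let $\{e\}$ be the only sink. An ascending arc to the right of $e$ would create another sink, and so would a descending arc to the left.

Recall that $\log\pi_{k+1}-\log\pi_k=\log\theta_k$. On compact subsets of descending arcs, $\log\theta_k\le-\kappa$. On compact subsets of frozen intervals, $1\le|P_k|\le Cn$ and
\[
\log\theta_k=\log|P_{k-1}|-\log|P_k|+o(1),
\]
so sums of consecutive values of $\log\theta_k$ are $o(n)$. Hence $n^{-1}\log(\pi_{\lfloor mn\rfloor}/\pi_{\lfloor en\rfloor})$ converges, locally uniformly on $(0,1)$, to a locally Lipschitz function. This function is nonincreasing on $[e,1)$ and strictly decreasing just right of $e$. Moreover, $\pi_k$ decreases for $k/n$ close to $1$. So $\pi^n([e+\eta,1])\to0$ for every $\eta>0$. The left side follows by reflection.
\end{proof}

\subsection{Proof of (i)}
Let $e$ be sustainable. We describe the construction to the right of $e$; the one to the left is its reflection.

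{\bf Step 1: A constrained game.} Let $w_0:=e$, and let $w_1<\dots<w_L$ be the rivals of $e$ on its right, with $L\ge0$. For $i<L$, consider the first location to the right of $w_i$ at which $\Psi$ returns to the level $\Psi(w_i)$. By ($A_4$), $\Psi'<0$ there, and the next critical point is $w_{i+1}$. So we can choose $r_i\in(w_i,w_{i+1})$ with
\[
\Psi>\Psi(w_i)\ \text{ on }(w_i,r_i],\qquad \Psi'<0\ \text{ on }[r_i,w_{i+1}).
\]
We have $\Psi>\Psi(w_L)$ to the right of $w_L$. Choose $r_L\in J$ to the right of all critical points, with $\zeta(r_L)<-C_0-1$. For each $i$, let $z^i>\zeta$ be the branch of $\{E=\Psi(w_i)\}$ over $(w_i,r_i]$.

Let $\eta>0$ be small. Set $l_i:=w_i+\eta^2$ and $K_i:=[l_i,r_i]$, so that $\Psi'>0$ on $(w_i,l_i]$. Choose $\lambda\in(0,\eta^2)$ such that, for all $i$,
\begin{equation}\label{margin}
z^i\ge\zeta+2\lambda\ \text{ on }K_i,\qquad g(l_i,\zeta(l_i)+\lambda)>0 .
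\end{equation}
We impose the constraints
\begin{align}
Y_k&\ge\zeta(k/n)+\lambda&&\text{if }k/n\in K_0\cup\dots\cup K_L,\label{con1}\\
|Y_k-\zeta(e)|&\le\eta&&\text{if }|k/n-e|\le2\eta^2,\label{con2}
\end{align}
together with the analogue of \eqref{con1} on the left of $e$. For small $\eta$, they define a nonempty closed interval at each location $m$. Let $\Pi(m,\cdot)$ be the projection onto it. Brouwer's theorem on $\A^{2n}$ gives, for each $n$, a profile with
\[
Y_k=\Pi(k/n,Z_k)\qquad\text{for all }k .
\]
We fix an arbitrary non-principal ultrafilter and show that all indices are free.

On each $K_i$ we have $\theta_k\le1-\kappa$, where $\kappa$ depends on $\lambda$. Also, $|z^0-\zeta(e)|\le C\eta^2$ on $(e,e+2\eta^2]$. Hence $\Pi(m,z^i(m))=z^i(m)$ on $K_i$, and $z^i$ solves \eqref{ODE} there. In the bounds $C\eta$ and $C\eta^2$ of this proof, $C$ depends only on the data. So $\eta$ can be chosen independently of the ultrafilter.

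{\bf Step 2: $\vri<\bvr(w)$ for every rival $w$.} Let $j$ and $k$ be the indices immediately to the left and to the right of the window in \eqref{con2}. To the right of this window, $Y\ge Z$. Lemma \ref{lem:apriori} gives $P_k\le Cn$, and its reflection gives $P_j\ge-Cn$. By \eqref{rec},
\[
\sum_{j<i\le k}\pi_i(c_i-\vr^n)=\pi_{j+1}P_j-\pi_{k+1}P_k\ge-Cn(\pi_{j+1}+\pi_{k+1}).
\]
Since $\theta\le1-\kappa$ on $[e+\eta^2,e+2\eta^2]$, the masses $\pi_k$ and $\pi_{k+1}$ are exponentially small compared with $\sum_{j<i\le k}\pi_i$. By reflection, so is $\pi_{j+1}$. For $j+1<i<k$, \eqref{con2} gives $c_i\le\bvr(e)+C\eta$. Hence $\vri\le\bvr(e)+C\eta$. Since $e$ is sustainable, the claim follows for small $\eta$.

{\bf Step 3: The intervals $K_i$.} Let $k^i$ be the first index to the right of $K_i$, and let $j^i$ be the last index to its left. Consider the statement
\begin{equation}\tag{$S_i$}
\text{$k^i$ is calm, or it is slow and $P_{k^i}>0$.}
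\end{equation}
Assume $(S_i)$. Together with Lemma \ref{lem:apriori}, it gives $Q=o(n)$ and $-o(n)\le P\le Cn$ at $k^i$. Since $\theta\le1-\kappa$ on $K_i$, these bounds hold throughout $K_i$. Moreover, $z$ changes by $o(1)$ in the first $\sqrt n$ steps to the left of $k^i$, and $N=O(1)$ from there down to $j^i$. By Lemma \ref{lem:transport}, $z_k$ converges uniformly on $K_i$ to a Lipschitz solution $z$ of \eqref{ODE}. (For $i=0$, the lemma is applied on each side of $e+2\eta^2$.) By \eqref{est1},
\begin{equation}\label{Zlower}
Z_k\ge z(k/n)-o(1)\qquad\text{on }K_i .
\end{equation}

Assume in addition that $(w_i,l_i)$ is free, which is automatic for $i\ge1$. We claim that
\begin{equation}\label{exit}
\text{$j^i$ is descending, with energy at most $\Psi(w_i)$.}
\end{equation}
Suppose that $z(l_i)\le\zeta(l_i)$, and put $\bar z:=\zeta(l_i)+\lambda$. For the $\lfloor\sqrt n\rfloor$ leftmost indices of $K_i$, we then have $Y_k\to\bar z$ and $z_k\le\bar z$. So
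\[
f_0(\beta_k)+\beta_kz_k\le H_0(\bar z)+o(1),\qquad f_1(\gamma_{k-1})-\gamma_{k-1}z_k\ge H_1(-\bar z).
\]
This gives $s_k\ge g(l_i,\bar z)-o(1)$, and so $Q_{j^i}>0$ by \eqref{margin} and \eqref{rec}. That contradicts Lemma \ref{lem:turn}(i). Hence $j^i$ is descending. If its energy exceeded $\Psi(w_i)$, its orbit would end in $(w_i,l_i)$, where there is no well. This contradicts Lemma \ref{lem:orbit}(ii) and proves \eqref{exit}.

By \eqref{exit}, $z(l_i)\ge z^i(l_i)$. The right-hand side of \eqref{ODE} is locally Lipschitz in $z$, so solutions do not cross, and $z\ge z^i$ on $K_i$. By \eqref{margin} and \eqref{Zlower}, the constraint \eqref{con1} does not bind on $K_i$.

{\bf Step 4: $(S_i)$ holds for every $i$.} The interval $(r_L,1]$ is free, and the points located near $1$ are descending. Since $b<0$ for $m\ge r_L$ and $|z|\le C_0+1$, Lemma \ref{lem:orbit}(i) shows that $k^L$ is calm.

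Now let $i<L$, assume $(S_{i+1})$, and write $w:=w_{i+1}$. The interval $(r_i,l_{i+1})$ is free, and \eqref{exit} holds for $i+1$. If the energy of $j^{i+1}$ is less than $\Psi(w)$, then $k^i$ is calm by Lemma \ref{lem:orbit}(i). The same is true if some descending point is located in $(r_i,w]$.

Assume that neither happens. Then the orbit of $j^{i+1}$ ends at $w$, and no orbit leaves $w$. By Step 2 and Lemma \ref{lem:orbit}(ii), $P>0$ just right of $w$. By Step 2 and Lemma \ref{lem:sign}(ii), it is impossible that $P<0$ just left of $w$. The orbit of an ascending point located in $(r_i,w)$ would end at $w$ and give $P<0$ just left of $w$. So there is no such point. Hence $(r_i,w)$ is frozen, with $P>0$.

Suppose that $(S_i)$ fails. Then $k^i$ is not calm, and we can fix $K>0$ with
\begin{equation}\label{K}
\lim P_{k^i}/(1+|Q_{k^i}|)<K .
\end{equation}
Going left from the middle of $(r_i,w)$, let $k$ be the first index with $P_k\le K(1+|Q_k|)$. Then $k\ge k^i$, and $k$ has location $r_i$. Since $P_{k+1}>0$, we have $P_k\ge-C$, so $k$ is regular. If $|Q_k|\le n^{3/4}$, set $j:=k$. Otherwise $P_k/|Q_k|\to K$, and we let $j<k$ be given by Lemma \ref{lem:shock}. In that case $P/|Q|=K+o(1)$ on $[j,k]$, so $k^i<j$ by \eqref{K}.

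In both cases $j\ge k^i$ is a calm regular point with location $r_i$. It is not ascending, because its orbit would enter the frozen interval. If it is descending, then $k^i$ is calm by Lemma \ref{lem:orbit}(i). If its height is $\zeta(r_i)$, the reflection of Lemma \ref{lem:turn}(i) gives $Q_j<0$, and then $k^i$ is calm by Lemma \ref{lem:turn}(ii). Each case is a contradiction, so $(S_i)$ holds.

{\bf Step 5: The interval $B:=(e-\eta^2,e+\eta^2)$ is free.} Take a $C^2$ function $\phi$ that vanishes on $B$, is nondecreasing in $|m-e|$, and exceeds $2C_0$ for $|m-e|\ge3\eta^2/2$. Let $k$ maximize $z_k-\phi(k/n)$. Its location $m$ satisfies $|m-e|\le3\eta^2/2$. By \eqref{s},
\[
s_k\ge\phi'(m)\big[m\gamma_{k-1}-(1-m)\beta_k\big]-o(1)\ge-o(1),
\]
where the second inequality uses \eqref{con1} and its reflection.

By \eqref{con2}, $f_0(\beta_k)+\beta_k\zeta(e)$ is within $C\eta^2$ of $H_0(\zeta(e))$, and $f_1(\gamma_{k-1})-\gamma_{k-1}\zeta(e)$ is within $C\eta^2$ of $H_1(-\zeta(e))$. Since $g(e,\zeta(e))=0$, we get
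\[
s_k\le C\eta^2-(\beta_k+\gamma_{k-1})(z_k-\zeta(e)).
\]
So the maximum of $z_k-\phi(k/n)$ is at most $\zeta(e)+C\eta^2$. Together with the reflected bound and \eqref{Z}, this gives
\[
|Z_k-\zeta(e)-p_k|\le C\eta^2\qquad\text{on }B.
\]

Consequently, there is $C_2$, depending only on the data, such that on $B$ the inequality $P_k\ge C_2\eta^2n$ implies $Y_k\ge\zeta(k/n)+\eta^2$, and so $\theta_k\le1$. In that case $P_{k-1}\le P_k+C$. Otherwise $P_{k-1}\le C\eta^2n$. By $(S_0)$ and the first part of Step 3, $P_{j^0}=O(1)$. Since $B$ contains at most $2\eta^2n+1$ indices, $P_k\le C\eta^2n$ on $B$. By reflection, $P_k\ge-C\eta^2n$ on $B$. Therefore $|Z_k-\zeta(e)|\le C\eta^2<\eta$, and $B$ is free.

{\bf Step 6: Conclusion.} All of Step 3 now applies to $i=0$, and so does its reflection. If the energy of $j^0$ were less than $\Psi(e)$, all points located in $B$ would be descending. This is impossible, because an ascending orbit enters $B$ from the left. Hence $z=z^0$ on $K_0$, and \eqref{con2} does not bind there either.

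So all indices are free, for a set of $n$ in the ultrafilter. The ultrafilter was arbitrary, so the profiles are equilibria for all large $n$.

Both orbits in $B$ end at $e$, so $\{e\}$ is a sink. The interiors of the $K_i$ lie in descending arcs. Any sink to the right of $e$ therefore lies in some $[r_i,l_{i+1}]$, where the only well is $w_{i+1}$. By Lemma \ref{lem:sink} and Step 2, there is no such sink. The same holds on the left. Lemma \ref{lem:sink} now gives $(\vr^n,\pi^n)\to(\bvr(e),\delta_e)$ along every non-principal ultrafilter, and hence in the usual sense.

\subsection{Proof of (ii)}
Take equilibria whose outcomes converge to $(\vri,\pi^\infty)$ along a subsequence, and a non-principal ultrafilter containing that subsequence. We first show that
\begin{equation}\label{cheap}
\text{if no orbit leaves the well $w$, then }\vri\le\bvr(w).
\end{equation}
Suppose that $\bvr(w)<\vri$. The locations just right of $w$ belong either to a descending arc ending at $w$ or to a frozen interval. In the first case $P<0$ there by Lemma \ref{lem:orbit}(ii). In the second case $P<0$ by Lemma \ref{lem:frozen}, since $\Psi'>0$. By reflection, $P>0$ just left of $w$. This contradicts Lemma \ref{lem:sign}(ii) and proves \eqref{cheap}.

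By \eqref{arc}, an orbit leaving $e_*$ would end at another well $w$ with $\Psi(w)\le\Psi(e_*)$. There is no such well, so $\vri\le\bvr(e_*)$. It remains to consider two cases.

{\bf Case 1: Some sink has positive length.} That sink contains a peak $v$ and its adjacent wells $w,w'$. The intervals $(w,v)$ and $(v,w')$ are frozen. By Lemma \ref{lem:frozen}, $P<0$ on the first and $P>0$ on the second. Lemma \ref{lem:sign}(ii) and \eqref{cheap} give
\[
\bvr(v)\le\vri\le\min\{\bvr(w),\bvr(w')\}.
\]

{\bf Case 2: Every sink is a single well.} By Lemma \ref{lem:sink} and ($A_4$), there is only one sink $\{e\}$, and $(\vri,\pi^\infty)=(\bvr(e),\delta_e)$. Let $w$ be a rival of $e$, say $w>e$. An orbit leaving $w$ would be descending and would end at a well $w'\in[e,w)$. By \eqref{arc}, $\Psi(w')\le\Psi(w)$, contrary to the definition of a rival. So \eqref{cheap} gives $\bvr(e)\le\bvr(w)$, and the inequality is strict by ($A_4$). Thus $e$ is sustainable.

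In both cases $\vri$ is at least the cost of some critical point, which is the lower bound.

\subsection{Proof of (iii) and of Corollary \ref{cor:main}}
Assumption ($B_2$) excludes the second alternative in (ii). So (iii) follows from (i) and (ii).

The outcomes lie in a compact set, so every sequence of them has a convergent subsequence. Since $e_*$ is sustainable, (i) and (ii) show that the supremum of $\vr^n$ tends to $\bvr(e_*)$. By Proposition \ref{prop:ME}, this is the value of \eqref{ME}.

Under ($B_2$), the cheapest critical point is a well. It is sustainable, so (i) and (ii) give the limit of the infimum. If this well is not $e_*$, there are at least two limit outcomes. If it is $e_*$, no other well is sustainable, because $e_*$ is a rival of every other well. By (iii), the only limit outcome is then $(\bvr(e_*),\delta_{e_*})$. \qed

\footnotesize
\begin{thebibliography}{99}

\bibitem{AI} A.~Ambrus and Y.~Ishii. On asynchronicity of moves and coordination. ERID Working Paper 185, Duke University, 2015.

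\bibitem{ABC} A.~Arapostathis, A.~Biswas, and J.~Carroll. On solutions of mean field games with ergodic cost. \emph{J. Math. Pures Appl.}, 107(2):205--251, 2017.

\bibitem{BC} E.~Bayraktar and A.~Cohen. Analysis of a finite state many player game using its master equation. \emph{SIAM J. Control Optim.}, 56(5):3538--3568, 2018.

\bibitem{BZ} E.~Bayraktar and X.~Zhang. On non-uniqueness in mean field games. \emph{Proc. Amer. Math. Soc.}, 148, 2020.

\bibitem{CDLL} P.~Cardaliaguet, F.~Delarue, J.-M. Lasry, and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.

\bibitem{CR} P.~Cardaliaguet and C.~Rainer. An example of multiple mean field limits in ergodic differential games. arXiv:1907.09785, 2019.

\bibitem{CDFP} A.~Cecchin, P.~Dai~Pra, M.~Fischer, and G.~Pelino. On the convergence problem in mean field games: a two state model without uniqueness. \emph{SIAM J. Control Optim.}, 57, 2019.

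\bibitem{CD} A.~Cecchin and F.~Delarue. Selection by vanishing common noise for potential finite state mean field games. arXiv:2005.12153, 2020.

\bibitem{CP} A.~Cecchin and G.~Pelino. Convergence, fluctuations and large deviations for finite state mean field games via the master equation. \emph{Stochastic Process. Appl.}, 129(11):4510--4555, 2019.

\bibitem{CZ1} A.~Cohen and E.~Zell. Analysis of the finite-state ergodic master equation. arXiv:2204.05373, 2022.

\bibitem{CZ2} A.~Cohen and E.~Zell. Asymptotic Nash equilibria of finite-state ergodic Markovian mean field games. arXiv:2404.11695, 2024.

\bibitem{Feleqi} E.~Feleqi. The derivation of ergodic mean field game equations for several populations of players. \emph{Dyn. Games Appl.}, 3(4):523--536, 2013.

\bibitem{GMS} D.~A. Gomes, J.~Mohr, and R.~R. Souza. Continuous time finite state mean field games. \emph{Appl. Math. Optim.}, 68(1):99--143, 2013.

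\bibitem{HL} B.~Hajek and M.~Livesay. On non-unique solutions in mean field games. arXiv:1903.05788, 2019.

\bibitem{HS} J.~Hofbauer and G.~Sorger. Perfect foresight and equilibrium selection in symmetric potential games. \emph{J. Econom. Theory}, 85:1--23, 1999.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6(3):221--251, 2006.

\bibitem{Lacker} D.~Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.}, 30, 2020.

\bibitem{LM} R.~Lagunoff and A.~Matsui. Asynchronous choice in repeated coordination games. \emph{Econometrica}, 65:1467--1477, 1997.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2(1):229--260, 2007.

\bibitem{MM} A.~Matsui and K.~Matsuyama. An approach to equilibrium selection. \emph{J. Econom. Theory}, 65:415--434, 1995.

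\bibitem{Red} D.~F. Redaelli. Long-time and large-population limits of displacement monotone linear-quadratic Nash systems. arXiv:2609.31091, 2026.

\bibitem{TZ} L.~Tangpi and K.~Zhang. The convergence problem for ergodic mean field games. arXiv:2612.23040, 2026.

\end{thebibliography}

\end{document}
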